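\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\sB}{\mathsf B}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{Approaching the Transition-State Bound with Higher-Order\\ Langevin Diffusions on Multiscale Landscapes}
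\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler that moves at thermal speed needs time of order at least $1/h$ to relax, where $h$ is the Cheeger constant of its target. We show that an explicit Langevin diffusion of order $n+1$, which uses only the range $[1/R,1]$ of length scales in the potential, has $L^2$ relaxation time at most $(nQ)^CR^{1/(2n)}/h$ in two settings. The first is an arbitrary smooth potential on a torus that is resolved by a graded product grid with $Q$ intervals per axis; there $C$ depends on the dimension. The second is a mixture of well-conditioned log-concave laws on $\R^d$ with unequal widths; there $C$ is absolute, and $Q$ bounds the dimension, $\log R$ and the remaining parameters. Order $\log R$ thus comes within a factor polynomial in $Q$ and $\log R$ of every sampler with the same speed. For each fixed $n$, the exponent $1/(2n)$ is optimal among Langevin diffusions of order $n+1$ with constant coefficients, even when these are tuned to the potential. The usual third-order diffusion has the same worst-case exponent $1/2$ as the underdamped one, or a larger one, for all parameters. All results concern continuous time.
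\end{abstract}

\tableofcontents

\section{Introduction}

Langevin diffusions are a standard tool for sampling a Gibbs law $\pi(d\theta)=e^{-U(\theta)}d\theta$. We absorb the temperature and the normalizing constant into $U$, and use the letter $\pi$ also for the density. The \textit{underdamped Langevin diffusion} is
\begin{equation}\label{eq:second}
d\theta_t=p_t\,dt,\qquad dp_t=-\nabla U(\theta_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t .
\end{equation}
The \textit{third-order Langevin diffusion} of \cite{Mou} has one more variable:
\begin{equation}\label{eq:third}
d\theta_t=p_t\,dt,\quad dp_t=-\nabla U(\theta_t)\,dt+gr_t\,dt,\quad dr_t=-gp_t\,dt-\xi r_t\,dt+\sqrt{2\xi}\,dW_t .
\end{equation}
Longer chains with a common coupling constant are studied in \cite{Dang}. All of these have the form
\begin{equation}\label{eq:general}
d\theta=\sum_{j=1}^nc_jv_j\,dt,\qquad
dv_j=-c_j\nabla U(\theta)\,dt-\sum_i\sB_{ji}v_i\,dt+\sum_i\big[(\sB+\sB^\top)^{1/2}\big]_{ji}\,dW_i ,
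\end{equation}
where $v_j\in\R^d$, $c\in\R^n$ is a unit vector, and $\sB$ is a constant matrix with $\sB+\sB^\top\ge0$. We call \eqref{eq:general} a \textit{Langevin diffusion of order $n+1$}. It preserves $\mu=\pi\otimes N(0,I_{nd})$, and in equilibrium $\dot\theta$ is standard Gaussian. All orders are therefore compared at the same speed.

How much can a higher order help when $U$ is not convex? For a fixed double well at low temperature, Lee, Ramil and Seo \cite{LRS} proved the Eyring--Kramers law for \eqref{eq:second}, and Wang and Zhu \cite{WZ} proved it for \eqref{eq:third} with $g=\xi=\gamma$. If $-\lambda$ is the unstable curvature at the saddle, the two transition rates are proportional to the positive roots of
\[
x_2^2+\gamma x_2=\lambda,\qquad x_3^2+\frac{\gamma^2}{x_3+\gamma}\,x_3=\lambda .
\]
Wang and Zhu observed that $x_3>x_2$. In this form one also sees that a smaller friction in \eqref{eq:second} reproduces the gain, and that both roots stay below the transition-state value $\sqrt\lambda$. For convex $U$ the situation is similar. The tuned underdamped diffusion achieves a square-root acceleration \cite{CLW}, and higher orders cannot improve on its order of magnitude \cite{EL,BLW}.

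The transition-state value has a counterpart at every temperature. Let $h$ be the \textit{Cheeger constant} of $\pi$, that is, the largest number such that
\begin{equation}\label{eq:cheeger}
h\inf_{m\in\R}\int|F-m|\,d\pi\le\int|\nabla F|\,d\pi
\end{equation}
for all bounded locally Lipschitz $F$. No process moving at thermal speed relaxes in time less than $1/(2h)$. This is the flux bound of transition-state theory \cite{HTB} and the conductance bound for lifted Markov chains \cite{CLP}. On finite graphs, Chen, Lov\'asz and Pak \cite{CLP} construct nearly optimal lifts from global knowledge of the chain. Eberle and L\"orler \cite{EL} point out that it is unclear how to transfer that construction to continuous time. We ask whether a Langevin diffusion can come close to $1/h$ without knowing where the wells and barriers are.

The difficulty is that each length scale requires its own friction. A small friction does not thermalize a narrow well, and a large one turns motion across a wide region into slow diffusion. For length scales in $[1/R,1]$ we therefore use the \textit{friction ladder}
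\begin{equation}\label{eq:ladder}
d\theta=\frac1{\sqrt n}\sum_{j=1}^nv_j\,dt,\qquad
dv_j=-\frac1{\sqrt n}\nabla U(\theta)\,dt-\gamma_jv_j\,dt+\sqrt{2\gamma_j}\,dW_j,\qquad
\gamma_j=R^{\frac{2j-1}{2n}} .
\end{equation}
The design has precedents. Ceriotti, Bussi and Parrinello \cite{CBP} fit thermostats of the form \eqref{eq:general} numerically so that harmonic oscillators are sampled efficiently over a wide band of frequencies. The drift in \eqref{eq:ladder} is a continuous-time version of aggregated momentum in optimization \cite{AggMo}. Our concern is what can be proved for non-convex potentials.

\subsubsection*{Reduction strategy}
A resolvent argument reduces the relaxation time to a static bound on the variance of velocity averages. At each length scale we use the momentum equation of the velocity whose friction matches that scale. This bounds the difference between neighboring regions with a weight equal to the equilibrium flux between them. The resulting network is small, so its relaxation rate is comparable to $h$ rather than $h^2$.

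\subsubsection*{Contributions}
\begin{itemize}
\item For every smooth potential on a torus that is resolved by a graded grid with $Q$ intervals per axis, the ladder relaxes in time at most $(nQ)^{C_d}R^{1/(2n)}/h$. No convexity, Hessian bound, Morse condition or low-temperature limit is used. Length scales may vary with position and with direction.
\item For mixtures of well-conditioned log-concave laws on $\R^d$, the same bound holds with a loss that is only polynomial in the dimension and in the other parameters of Assumption~\ref{ass:mix}.
\item In both classes and for each fixed $n$, no choice of $(c,\sB)$ improves the exponent $1/(2n)$. The diffusion \eqref{eq:third} and the chains of \cite{Dang} do not improve on $1/2$.
\end{itemize}

\subsubsection*{Technical novelty relative to existing hypocoercive estimates}
If $\pi$ has Poincar\'e constant $m$ and $\nabla^2U\ge-\lambda$, the estimate of \cite{CLW} gives relaxation time $O(\sqrt{m+\lambda}/m)$ for the tuned diffusion \eqref{eq:second}; see also \cite{FLL,EL2}. It charges the most negative curvature to every slow mode. On the examples of Section~\ref{sec:lower} it gives a bound of order at least $R$. Ours gives $R^{1/2}$ for $n=1$ and $1$ for $n=\lceil\log R\rceil$, up to powers of $\log R$.

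We borrow several tools. Static bounds on the inverse generator appear in \cite{BFLS}, and the divergence equation is used for hypocoercivity in \cite{AAMN,CLW}. Pairing a resolvent equation with its velocity reversal is done in \cite{Sun}. Decomposing a mixture into its components is familiar from reversible samplers \cite{GLR}. The main new step is Proposition~\ref{prop:osc}. The divergence equation loses the aspect ratio of a thin cell, which may be as large as $R$. We avoid this loss by moving a whole cluster of cells together and controlling the stress on its boundary through higher velocity moments, by induction on the number of thin directions.

\subsubsection*{Organization}
Section~\ref{sec:main} states the results, and Section~\ref{sec:moments} derives the moment equations. Sections~\ref{sec:torus} and~\ref{sec:mix} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. The appendices contain the resolvent argument and a matrix lemma.

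\section{Setting and Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Graded grid]\label{ass:grid}
The potential $U$ is smooth on $\prod_{k=1}^d\R/\sigma_k\mathbb Z$. Each of the $d$ circles is divided into at least $4$ and at most $Q$ intervals, such that:
\begin{enumerate}
\item[(G1)] all lengths lie in $[1/R,1]$, and some interval on some axis has length $1$;
\item[(G2)] the lengths of adjacent intervals differ by a factor of at most $2$;
\item[(G3)] $|\partial_kU(\theta)|\le1/|I|$ whenever $\theta_k$ lies in the interval $I$ of the $k$th circle.
\end{enumerate}
\end{assumption}

\begin{remark}[Examples]\label{rem:examples}
Condition (G1) fixes the unit of length. Rescaling space and time together leaves the product of $h$ and the relaxation time unchanged. Every smooth potential admits some grid, and $Q$ can be much smaller than $R$.

(a) Let $U(\theta)=\varepsilon^{-1}V(\theta_1/\sigma_1,\dots,\theta_d/\sigma_d)$, where $V$ is any fixed smooth periodic function. A uniform grid gives $Q=O(1/\varepsilon)$, for every anisotropy $R=\max\sigma_k/\min\sigma_k$.

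(b) Suppose the $\sigma_k$ are of order one, $M\ge1$, and $|\partial_kU(\theta)|\le1/\ell_k(\theta_k)$, where $\ell_k(t)=(R^{-1}+\operatorname{dist}(t,X_k))/M$ and $X_k$ is a set of $K$ points. Cut each circle into intervals of equal mass, at most $1/3$, for the measure $dt/\ell_k(t)$. Then $\log\ell_k$ varies by at most $1/3$ on each interval. This gives a grid with $Q=O(KM\log(2R))$ and scale ratio $O(R)$.
\end{remark}

\begin{assumption}[Multiscale mixture]\label{ass:mix}
On $\R^d$ we have $\pi=\sum_{i=1}^Kw_ie^{-V_i}$, where each $e^{-V_i}$ is a smooth probability density with mode $x_i$ and
\[
a_i^{-2}I\le\nabla^2V_i\le Qa_i^{-2}I,\qquad 1/R\le a_i\le a_1=1 .
\]
The number $Q\ge2$ also bounds $d$, $K$, $\log R$, $\log(1/w_i)$ and $|x_i|$.
\end{assumption}

In both settings $R$ and $1/h$ may be exponentially large in $Q$.

\subsection{Notation and Conventions}

Unmarked norms and inner products are those of $L^2(\mu)$, and $P_t$ is the transition semigroup. Following \cite{EL}, the relaxation time is
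\[
\trel=\inf\Big\{t\ge0:\ \|P_tf\|\le e^{-1}\|f\|\ \text{ whenever }\int f\,d\mu=0\Big\}.
\]
If it is finite, then every real $f\in L^2(\mu)$ satisfies
\begin{equation}\label{eq:test}
(1-e^{-1})\Var_\mu f\le\langle f,f-P_tf\rangle=\tfrac12\E_\mu|f(Z_t)-f(Z_0)|^2\qquad\text{at }t=\trel,
\end{equation}
where $Z=(\theta,v)$. We put $\Lambda=R^{1/(2n)}$. In Sections~\ref{sec:torus} and~\ref{sec:mix}, $a\lesssim b$ means $a\le(nQ)^Cb$. In Section~\ref{sec:torus} the constants $c,C$ and those implied by $\asymp$ depend only on $d$. In Section~\ref{sec:mix} they are absolute.

\subsection{Main Results}

We first record the classical bound that serves as our benchmark.

\begin{proposition}[Transition-state bound]\label{prop:tst}
Consider a stationary Markov process with an absolutely continuous position component $\theta_t\sim\pi$. Suppose that $\dot\theta_t$ is standard Gaussian conditionally on $\theta_t$. Then $\trel\ge1/(2h)$.
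\end{proposition}

\begin{proof}
Apply \eqref{eq:test} to the indicator of $\{F(\theta)>s\}$ and integrate over $s$. Since $x(1-x)\ge\frac12\min(x,1-x)$, we get, at $t=\trel$,
\[
(1-e^{-1})\inf_m\int|F-m|\,d\pi\le\E|F(\theta_t)-F(\theta_0)|\le t\int|\nabla F|\,d\pi .\qedhere
\]
\end{proof}

The proposition covers every diffusion \eqref{eq:general}. It also covers position-dependent or matrix-valued friction, randomized Hamiltonian Monte Carlo, and the bouncy particle sampler with Gaussian velocities.

\begin{theorem}[Relaxation of the friction ladder]\label{thm:upper}
Under Assumption~\ref{ass:grid} or Assumption~\ref{ass:mix}, the diffusion \eqref{eq:ladder} satisfies, for every $n\ge1$,
\[
\frac1{2h}\le\trel\le(nQ)^C\,\frac{R^{1/(2n)}}h .
\]
The constant $C$ depends only on $d$ in the first case and is absolute in the second. In particular, for $n=1+\lfloor\log R\rfloor$ the ladder is within a factor polynomial in $Q$ and $\log R$ of every process in Proposition~\ref{prop:tst}.
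\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For each fixed $N\ge1$ and all large $R$ there are laws $\pi_{N,R}$, one on a circle and one on $\R$, with $h\ge c_N>0$. The first satisfies Assumption~\ref{ass:grid} after rescaling, with $Q=O(\log^2R)$ and scale ratio $O(R)$. The second satisfies Assumption~\ref{ass:mix} with $Q=O(\log R)$. Both have the following properties, with $C$ depending only on the order.
\begin{enumerate}
\item[(i)] For the target $\pi_{n,R}$, every diffusion \eqref{eq:general} of order $n+1$ has
\[
\trel\ge R^{1/(2n)}/(\log R)^C .
\]
\item[(ii)] For the target $\pi_{1,R}$, the diffusion \eqref{eq:third} has $\trel\ge R^{1/2}/(\log R)^C$ for all $g,\xi>0$. The same holds for the chain of \cite{Dang} of any fixed order, with any coupling constant.
\end{enumerate}
On the torus the same statements hold in every fixed dimension.
\end{theorem}

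The proofs are in Sections~\ref{sec:torus}--\ref{sec:lower}. Together the theorems determine what a fixed order can achieve. When $Q$ is polylogarithmic in $R$, the worst-case ratio between the best relaxation time of order $n+1$ and the transition-state bound is $R^{1/(2n)+o(1)}$. At order three, the ladder achieves $R^{1/4}$ where \eqref{eq:third} cannot improve on $R^{1/2}$.

\begin{remark}[Mean transition times]
Let $\tau_A$ be the first time at which $\theta$ enters a set $A$. If $f$ vanishes on $\{\theta\in A\}$, then $(\int f\,d\mu)^2\le(1-\pi(A))\|f\|^2$, so $\|P_{\trel}f\|^2\le(1-\pi(A)/2)\|f\|^2$. Iteration gives $\E_\mu\tau_A\le4\trel/\pi(A)$. Thus Theorem~\ref{thm:upper} also bounds mean transition times. Conversely, the lower bound in Theorem~\ref{thm:lower}(i) holds for the mean exit time from one of the wells; see Proposition~\ref{prop:trap}.
\end{remark}

\section{Moment Equations and Reduction to a Variance Bound}\label{sec:moments}

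Write $D_{jk}=\partial/\partial v_{jk}$, where $j$ labels the velocity and $k$ the coordinate. The generator of \eqref{eq:ladder} is $\cL=\cA-\cS$, with
\[
\cA=\frac1{\sqrt n}\sum_{j,k}\big(v_{jk}\partial_k-\partial_kU\,D_{jk}\big),\qquad
\cS=\sum_{j,k}\gamma_j(v_{jk}-D_{jk})D_{jk}.
\]
On $\cC=C_c^\infty+\text{constants}$, the operator $\cA$ is antisymmetric and $\cS$ is symmetric. Define
\[
\cD(f)=\sum_{j,k}\gamma_j\|D_{jk}f\|^2=-\operatorname{Re}\langle\cL f,f\rangle,\qquad \cE(f)=\cD(f)+\|\cL f\|^2 .
\]
Let $\Pi$ denote Gaussian averaging over all velocities.

\begin{proposition}[Reduction]\label{prop:reduction}
If $A\ge1$ and $\Var_\pi(\Pi f)\le A\,\cE(f)$ for all real $f\in\cC$, then $\trel\le24A$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:resolvent}.
\end{proof}

From now on fix a real $f\in\cC$ and write $\cE=\cE(f)$. For a multi-index $\alpha=(\alpha_{jk})$ put $F_\alpha=\Pi D^\alpha f$, and let $F=\Pi f$. We say that $\alpha$ \textit{involves} $j$ if $\alpha_{jk}>0$ for some $k$. The Hermite expansion gives $\|\Pi D^\beta g\|^2\le\beta!\,\|g\|^2$. Hence
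\begin{equation}\label{eq:small}
\|F_\alpha\|^2\le\alpha!\,\cE/\gamma_j\qquad\text{if $\alpha$ involves $j$.}
\end{equation}
Let $\partial_l^*=-\partial_l+\partial_lU$ be the adjoint of $\partial_l$ in $L^2(\pi)$.

\begin{lemma}[Moment equation at friction $\gamma_j$]\label{lem:moment}
Fix $j$, and let $\alpha$ involve only indices $i<j$. There are functions $G,T_{kl},r_k$ of $\theta$ such that
\begin{equation}\label{eq:moment}
\partial_kG=\sum_l\partial_l^*T_{kl}+r_k,\qquad
\gamma_j\|G-F_\alpha\|^2+\gamma_j\|T_{kl}\|^2+\gamma_j^{-1}\|r_k\|^2\le C_{|\alpha|}n^2\cE .
\end{equation}
Each of $G$ and $T_{kl}$ is a signed sum of at most $n2^{|\alpha|}$ functions $F_\beta$ with $|\beta|\le|\alpha|+2$. If $\alpha=0$, then $G=F$.
\end{lemma}

\begin{proof}
We have $D_{jk}\cA=\cA D_{jk}+n^{-1/2}\partial_k$. Gaussian integration by parts gives $\Pi\cA=-n^{-1/2}\sum_{i,l}\partial_l^*\Pi D_{il}$. Therefore
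\[
\sqrt n\,\Pi D_{jk}\cA g=\partial_k\Pi g-\sum_{i,l}\partial_l^*\Pi D_{il}D_{jk}g .
\]
The first relation also shows that $\widetilde D_{il}=D_{il}-D_{jl}$ commutes with $\cA$. Taking $g=\widetilde D^\alpha f$ yields the equation in \eqref{eq:moment}, with
\[
G=\Pi\widetilde D^\alpha f,\qquad T_{kl}=\sum_i\Pi D_{il}D_{jk}\widetilde D^\alpha f,\qquad r_k=\sqrt n\,\Pi D_{jk}\widetilde D^\alpha(\cS f+\cL f).
\]
Every term of $G-F_\alpha$ and of $T_{kl}$ involves $j$, so \eqref{eq:small} applies. For $r_k$ use $\Pi D^\beta\cS f=(\sum_{i,l}\gamma_i\beta_{il})F_\beta$. Each $\beta$ that occurs involves $j$ and no larger index, so the coefficient is at most $(|\alpha|+1)\gamma_j$. The terms containing $\cL f$ are bounded using $\gamma_j\ge1$.
\end{proof}

The next observation is the reason our bounds are linear in $1/h$.

\begin{lemma}[Finite networks]\label{lem:network}
Let $m_1,\dots,m_M>0$ and $y_1,\dots,y_M\in\R$. Suppose that for every nonempty proper subset $S$ there are $i\in S$ and $j\notin S$ with $\min\{m(S),m(S^c)\}(y_i-y_j)^2\le A$. Then $\inf_y\sum_im_i(y_i-y)^2\le M^2A$.
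\end{lemma}

\begin{proof}
Order the $y_i$ increasingly. Up to a constant, $(y_i)_i$ is the sum over $k$ of the vectors $(y_{k+1}-y_k)1_{\{i>k\}}$. By the hypothesis for $S=\{i>k\}$, each of these is within $\sqrt A$ of a constant in $L^2(m)$.
\end{proof}

\section{General Potentials on the Torus}\label{sec:torus}

Throughout this section Assumption~\ref{ass:grid} holds.

\subsection{Boxes and Directional Oscillations}

A \textit{window} is the union of two consecutive grid intervals. A \textit{box} $B$ is a product of windows, with side lengths $\ell_k(B)$. There are at most $Q^d$ boxes. On a box, $|\partial_kU|\le3/\ell_k(B)$ and $U$ varies by at most $2d$.

Two boxes are \textit{adjacent in direction $l$} if they differ only in their $l$th windows and these share one grid interval. If that interval has length $\delta$, the edge between the boxes has weight
\[
\kappa(B,B')=\pi(B\cap B')/\delta\asymp\pi(B)/\ell_l(B)\asymp\pi(B')/\ell_l(B').
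\]
Let $\chi_B$ be the product of the piecewise linear hat functions of the windows of $B$. These functions sum to one. For a set $S$ of boxes, $\eta_S=\sum_{B\in S}\chi_B$ satisfies
\begin{equation}\label{eq:eta}
|\nabla\eta_S|\le\sum_{B\in S,\ B'\notin S\text{ adjacent}}\delta^{-1}1_{B\cap B'} .
\end{equation}
Let $M_k^Bg$ be the Lebesgue average of $g$ over the $k$th side of $B$, the other coordinates being fixed. Define
\[
O_k(g;B)=\frac1{\ell_k(B)}\int_B|g-M_k^Bg|^2\,d\pi .
\]

\begin{proposition}[Directional oscillation]\label{prop:osc}
Suppose that exactly $m$ sides of $B$ are strictly shorter than $\ell_{k_0}(B)$, and that $|\alpha|\le2(d-m)$. Then $O_{k_0}(F_\alpha;B)\lesssim\Lambda\cE$.
\end{proposition}

\begin{proof}
We use induction on $m$. The argument below includes the case $m=0$, in which the variable $y$ is absent, $\eta=1$, and no induction hypothesis is needed.

\emph{Step 1: choice of the friction.}
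Put $s=\ell_{k_0}(B)\in[2/R,2]$ and choose $j$ with $2/\Lambda\le\gamma_js\le2\Lambda$. If $\alpha$ involves some $i\ge j$, then \eqref{eq:small} gives $O_{k_0}(F_\alpha;B)\le C\|F_\alpha\|^2/s\lesssim\Lambda\cE$. Otherwise take $G,T_{kl},r_k$ from Lemma~\ref{lem:moment}. Then
\begin{equation}\label{eq:scaled}
s^{-1}\|G-F_\alpha\|^2+s^{-1}\|T_{kl}\|^2+s\|r_k\|^2\lesssim\Lambda\cE ,
\end{equation}
and it suffices to bound $O_{k_0}(G;B)$.

\emph{Step 2: the transverse network.}
Write $\theta=(x,y)$, where $y$ collects the $m$ shorter directions, and write $B=B_x\times E_0$. Fix $x_0\in B_x$ and put $\rho(y)=\pi(x_0,y)$. By (G3), $\pi(x,y)\asymp\rho(y)$ and $|\nabla_xU|\le C/s$ for $x\in B_x$ and \emph{all} $y$. Give the boxes in the $y$-variables the edge weights $\kappa$ defined by $\rho$. Let $\mathcal Y$ be the set of those $y$-boxes whose sides are all shorter than $s$.

For $E\in\mathcal Y$, let $g^E$ be the pullback of $g|_{B_x\times E}$ to $B_x\times[0,1]^m$ under the coordinatewise affine map. Let $|\cdot|_2$ be the Lebesgue $L^2$ norm there, so that $\int_{B_x\times E}g^2d\pi\asymp\rho(E)|g^E|_2^2$.

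If $l$ is a $y$-direction, at most $m-1$ sides of $B_x\times E$ are shorter than the $l$th. The induction hypothesis therefore gives $O_l(g;B_x\times E)\lesssim\Lambda\cE$ when $g$ is $G$ or any entry of $T$. For $E,E'\in\mathcal Y$ adjacent in direction $l$, compare both $g^E$ and $g^{E'}$ with the average of $g$ over the common interval. This gives $\kappa(E,E')|g^E-g^{E'}|_2^2\lesssim\Lambda\cE$. Summing along a simple path, we obtain
\begin{equation}\label{eq:path}
\lambda|g^E-g^{E'}|_2^2\lesssim\Lambda\cE
\quad\text{if $E,E'$ are joined in $\mathcal Y$ by edges of weight at least $\lambda$.}
\end{equation}
The variance over a cube is at most the sum of the directional variances, and all sides of $E$ are shorter than $s$. Hence also
\begin{equation}\label{eq:inbox}
\frac{\rho(E)}s\,\Big|G^E-\frac1{|E|}\int_EG\,dy\Big|_2^2\lesssim\Lambda\cE,\qquad E\in\mathcal Y .
\end{equation}

\emph{Step 3: choice of a cluster.}
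Put $\lambda_0=\rho(E_0)/s$. Among the boxes joined to $E_0$ in $\mathcal Y$ by edges of weight at least $\lambda_0$, including $E_0$ itself, let $E_1$ have the largest mass. Put $\lambda_1=\rho(E_1)/s\ge\lambda_0$. Let $S$ be the set of boxes joined to $E_1$ in $\mathcal Y$ by edges of weight at least $\lambda_1$, and let $\eta=\eta_S(y)$.

By maximality, $\rho(E)/s\le\lambda_1$ for $E\in S$. An edge from $E\in S$ to $E'\in\mathcal Y\setminus S$ has weight less than $\lambda_1$. An edge from $E\in S$ to $E'\notin\mathcal Y$ has $\delta\ge s/3$, so its weight is at most $3\lambda_1$. By \eqref{eq:eta},
\begin{equation}\label{eq:cluster}
\Big(\frac\eta s+|\nabla\eta|\Big)\rho\le C\lambda_1\sum_{E\in S}\frac{1_E}{|E|}.
\end{equation}
Let $\bar G(x)=|E_1|^{-1}\int_{E_1}G(x,y)\,dy$. By \eqref{eq:scaled}, $\lambda_1|T_{kl}^{E_1}|_2^2\lesssim\Lambda\cE$. Together with \eqref{eq:path} and \eqref{eq:inbox}, this yields
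\begin{equation}\label{eq:flat}
\lambda_0|G^{E_0}-\bar G|_2^2\lesssim\Lambda\cE,\qquad
\lambda_1\big(|G^E-\bar G|_2^2+|T_{kl}^E|_2^2\big)\lesssim\Lambda\cE\quad(E\in S).
\end{equation}

\emph{Step 4: moving the cluster.}
Let $X=(X_k)$ be a vector field in $H_0^1(B_x)$, with $k$ ranging over the $x$-directions. Put $\|X\|_s=\|X\|_{L^2(B_x)}+s\|\nabla X\|_{L^2(B_x)}$ and $\zeta(x)=\int\eta(y)\pi(x,y)\,dy$. Testing \eqref{eq:moment} against $X\eta$ in $L^2(\pi)$ gives
\[
\int_{B_x}\nabla\bar G\cdot X\,\zeta\,dx
=\sum_{k,l}\int T_{kl}\,\partial_l(X_k\eta)\,d\pi+\sum_k\int r_kX_k\eta\,d\pi-\sum_k\int(G-\bar G)(\partial_k^*X_k)\eta\,d\pi .
\]
Both $|\partial_l(X_k\eta)|$ and $|\partial_k^*X_k|\eta$ are at most $C(|X|+s|\nabla X|)(\eta/s+|\nabla\eta|)$. By \eqref{eq:cluster} and \eqref{eq:flat}, the first and third sums are $\lesssim(\lambda_1\Lambda\cE)^{1/2}\|X\|_s$ in absolute value. The same holds for the second, by \eqref{eq:scaled} and $\int\eta^2\rho\lesssim s\lambda_1$.

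Since $E_1\in S$, we have $\zeta\ge cs\lambda_1$. Also $|\nabla\zeta|\le C\zeta/s$. Replacing $X$ by $X/\zeta$, we conclude that
\begin{equation}\label{eq:negative}
\Big|\int_{B_x}\bar G\,\operatorname{div}X\,dx\Big|\lesssim(\Lambda\cE/\lambda_1)^{1/2}\,\|X\|_s/s .
\end{equation}

\emph{Step 5: the divergence equation.}
Tile $B_x$ by rectangles with sides in $[s,2s]$, without cutting the direction $k_0$. Let $\widehat G$ equal the mean of $\bar G$ on each tile. We use Bogovski\u{\i}'s theorem: on the unit cube, every $u\in L^2$ with mean zero is the divergence of a field in $H_0^1$ with norm at most $C\|u\|_{L^2}$ \cite[Section~III.3]{Galdi}. Applying it on each tile gives $X\in H_0^1(B_x)$ with $\operatorname{div}X=\bar G-\widehat G$ and $\|X\|_s\le Cs|\bar G-\widehat G|_2$. Then \eqref{eq:negative} shows that $\lambda_1|\bar G-\widehat G|_2^2\lesssim\Lambda\cE$. The function $\widehat G$ does not depend on $\theta_{k_0}$. By \eqref{eq:flat} and $\lambda_0\le\lambda_1$,
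\[
O_{k_0}(G;B)\le C\lambda_0|G^{E_0}-\widehat G|_2^2\lesssim\Lambda\cE .\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bound on the Torus}

\begin{proof}[Proof of Theorem~\ref{thm:upper} under Assumption~\ref{ass:grid}]
Take a grid interval of length one. One of its halves defines a slab of mass at most $1/2$. Testing \eqref{eq:cheeger} with a tent function on that half gives $h\le C$.

Let $F_B$ be the Lebesgue mean of $F$ on $B$. Proposition~\ref{prop:osc} with $\alpha=0$ gives
\[
\int_B|F-F_B|^2d\pi\lesssim\Lambda\cE,\qquad \kappa(B,B')(F_B-F_{B'})^2\lesssim\Lambda\cE
\]
for all boxes $B$ and all adjacent $B'$. Give each box the mass $m_B=\pi(B)$, and let $S$ be a nonempty proper set of boxes. The sets $\{\chi_B\ge3/4\}$ are disjoint and have measure at least $cm_B$. On such a set, $\eta_S\ge3/4$ if $B\in S$ and $\eta_S\le1/4$ otherwise. Thus \eqref{eq:cheeger} and \eqref{eq:eta} show that some edge leaving $S$ satisfies $h\min\{m(S),m(S^c)\}\lesssim\kappa(B,B')$. Lemma~\ref{lem:network} now gives
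\[
\Var_\pi F\le2\sum_B\int_B|F-F_B|^2d\pi+2\inf_y\sum_Bm_B(F_B-y)^2\lesssim\Lambda\cE/h .
\]
Propositions~\ref{prop:reduction} and~\ref{prop:tst} complete the proof.
\end{proof}

\section{Mixtures in High Dimension}\label{sec:mix}

Now let Assumption~\ref{ass:mix} hold. We replace boxes by log-concave measures lying below $\pi$. Put
\[
\nu_i=w_ie^{-V_i},\qquad z_i=|\theta-x_i|^2/a_i^2,\qquad \ell_0(\theta)=\min\big\{1,\ R^{-1}+\min_i|\theta-x_i|\big\}.
\]
Comparing $V_i$ with its two quadratic bounds gives
\begin{equation}\label{eq:basic}
e^{-2Q^2-Qz_i/2}\le\nu_i\le e^{2Q^2-z_i/2},\qquad|\nabla V_i|\le Q\sqrt{z_i}/a_i,\qquad\ell_0\le a_i(1+\sqrt{z_i}).
\end{equation}

\subsection{Local Estimates}

\begin{lemma}[Size of the force]\label{lem:force}
We have $|\nabla U|\lesssim1/\ell_0+|\theta|$ and $h\lesssim1$.
\end{lemma}

\begin{proof}
Write $\nabla U=\sum_i(\nu_i/\pi)\nabla V_i$. If $a_i^2\ge1/(4Q)$, then $|\nabla V_i|\lesssim1+|\theta|$. Otherwise use $z_1\le2a_i^2z_i+8Q^2$ and \eqref{eq:basic} to get $\nu_i/\pi\le\min\{1,e^{4Q^2+4Q^3-z_i/4}\}$. Hence $(\nu_i/\pi)|\nabla V_i|\ell_0\lesssim1$.

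It follows that $|\nabla U|\lesssim1$ near the sphere $|\theta|=Q+3$. There we can choose a ball of radius $Q^{-C}$ and mass at most $1/2$ on which $U$ varies by at most one. Testing \eqref{eq:cheeger} with a radial tent function on this ball gives $h\lesssim1$.
\end{proof}

\begin{lemma}[A position-dependent length scale]\label{lem:scale}
Let $\ell:\R^d\to[1/R,1]$ be $1$-Lipschitz. For every vector field $J\in H^1_{\rm loc}$,
\[
\Big(\int\nabla F\cdot J\,d\pi\Big)^2\lesssim\Lambda\cE\int\Big(\frac{|J|^2}\ell+\ell|\nabla J|^2\Big)d\pi .
\]
\end{lemma}

\begin{proof}
Take a Lipschitz partition of unity $(\chi_j)_{j\le n}$ on $[0,\log R]$ with $|\chi_j'|\le1$ and with $\chi_j$ supported within distance $1+\log\Lambda$ of $\log\gamma_j$. Put $J_j=\chi_j(\log(1/\ell))J$. Lemma~\ref{lem:moment} with $\alpha=0$ gives
\[
\Big(\int\nabla F\cdot J_j\,d\pi\Big)^2\lesssim\cE\big(\gamma_j\|J_j\|^2+\gamma_j^{-1}\|\nabla J_j\|^2\big).
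\]
On the support of $J_j$ we have $(e\Lambda)^{-1}\le\gamma_j\ell\le e\Lambda$ and $|\nabla J_j|\le|\nabla J|+|J|/\ell$. Sum over $j$.
\end{proof}

Fix two components $i,j$. For $t\in[0,1]$ let $\nu^t=\nu_i^{1-t}\nu_j^t\le\pi$. Let $m_t$ be its total mass and $\Var_t$ the variance under $\nu^t/m_t$. Define
\[
b_t^{-2}=(1-t)a_i^{-2}+ta_j^{-2},\qquad\kappa_{ij}=\min_{0\le t\le1}m_t/b_t .
\]

\begin{lemma}[Variance along the interpolation]\label{lem:local}
We have $\int\ell_0^{-1}d\nu^t\lesssim m_t/b_t$ and $(m_t/b_t)\Var_tF\lesssim\Lambda\cE$.
\end{lemma}

\begin{proof}
Write $\nu^t=\nu=e^{-V}$ and $b=b_t\in[1/R,1]$. Then $b^{-2}I\le\nabla^2V\le Qb^{-2}I$ and $|\nabla V(0)|\le Q^2b^{-2}$, so $|\theta|\le Q^2+b^2|\nabla V(\theta)|$. For a vector field $X$ put $\mathcal N(X)=\int(b^{-2}|X|^2+|\nabla X|^2)\,d\nu$. We claim that
\begin{equation}\label{eq:hardy}
\int|X|^2|\nabla V|^2d\nu\lesssim\mathcal N(X),\qquad\int\frac{|X|^2}{\ell_0}\,d\nu\lesssim b\,\mathcal N(X).
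\end{equation}
By density we may take $X\in C_c^\infty$. The first bound follows from the identity
\[
\int|X|^2|\nabla V|^2d\nu=\int\big(\nabla|X|^2\cdot\nabla V+|X|^2\Delta V\big)\,d\nu
\]
and Young's inequality. For the second, the first-coordinate marginal of $|X|^2\nu$ has density at most $\int|\partial_1(|X|^2\nu)|\,d\theta\lesssim b\mathcal N(X)$. Moreover,
\[
\frac1{\ell_0}\le1+\sum_i\frac{1_{\{|\theta_1-x_{i,1}|\le1\}}}{R^{-1}+|\theta_1-x_{i,1}|},
\]
and the sum has integral at most $2K\log(1+R)$ in $\theta_1$. This proves \eqref{eq:hardy}. A constant field $X$ gives the first assertion of the lemma.

Let $\bar F$ be the mean of $F$ under $\nu/m_t$, and let $\Sigma=\int|F-\bar F|^2d\nu$. Solve $-\Delta u+\nabla V\cdot\nabla u=F-\bar F$ and put $X=\nabla u$. Bochner's identity reads $\Sigma=\int(|\nabla X|^2+X\cdot\nabla^2V\,X)\,d\nu$, so $\mathcal N(X)\le\Sigma$.

Take $J=(\nu/\pi)X$ and $\ell=\min(b,\ell_0)$. Then $\int\nabla F\cdot J\,d\pi=\Sigma$. Lemma~\ref{lem:force} gives $\ell|\nabla U|^2\lesssim1/\ell_0+b|\nabla V|^2$. Using $\nu\le\pi$ and \eqref{eq:hardy}, we find
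\[
\int\Big(\frac{|J|^2}\ell+\ell|\nabla J|^2\Big)d\pi
\le\int\Big[\frac{|X|^2}\ell+3\ell|\nabla X|^2+3\ell|X|^2\big(|\nabla V|^2+|\nabla U|^2\big)\Big]d\nu\lesssim b\,\Sigma .
\]
Lemma~\ref{lem:scale} now gives $\Sigma\lesssim b\Lambda\cE$.
\end{proof}

\subsection{Proof of the Upper Bound for Mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:upper} under Assumption~\ref{ass:mix}]
Let $\bar F_i=\int Fe^{-V_i}d\theta$. Fix a nonempty proper set $S$ of components, and let $\kappa$ be the largest $\kappa_{ij}$ with $i\in S$ and $j\notin S$.

\emph{Step 1: comparison of $\kappa$ with $h$.}
Integrating the lower bound in \eqref{eq:basic} over $B(x_j,1/R)$ gives $\kappa_{1j}\ge\int\min(\nu_1,\nu_j)\ge e^{-Q^{C_0}}$ for every $j$, with $C_0$ absolute. Hence $\kappa\ge e^{-Q^{C_0}}$.

Let $\psi=\sum_{i\in S}\nu_i/\pi$. Then
\[
\int|\nabla\psi|\,d\pi\le\sum_{i\in S,\,j\notin S}\int\min(\nu_i,\nu_j)\big(|\nabla V_i|+|\nabla V_j|\big)\,d\theta .
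\]
Consider the term containing $\nabla V_j$; the other is symmetric. If $C_1$ is a large absolute constant, \eqref{eq:basic} shows that the region $z_j>Q^{C_1}$ contributes at most $e^{-Q^{C_0}}\le\kappa$. Elsewhere $|\nabla V_j|\lesssim1/\ell_0$. Since $\min(\nu_i,\nu_j)\le\nu^t$ for every $t$, Lemma~\ref{lem:local} shows that this part is $\lesssim\kappa_{ij}$. Thus $\int|\nabla\psi|\,d\pi\lesssim\kappa$. Likewise $\int\psi(1-\psi)\,d\pi\le K^2\kappa$.

For $y\in[0,1]$, integrate the inequality $|\psi-y|\ge(\psi-y)(2\psi-1)$ to get
\[
\int|\psi-y|\,d\pi\ge(1-y)w(S)+y\,w(S^c)-2\int\psi(1-\psi)\,d\pi .
\]
By \eqref{eq:cheeger} and $h\lesssim1$, it follows that $h\min\{w(S),w(S^c)\}\lesssim\kappa$.

\emph{Step 2: the difference across the best edge.}
Choose $i\in S$ and $j\notin S$ with $\kappa_{ij}=\kappa$, and put $\phi(t)=\log m_t$. Then $\phi''(t)=\Var_t(V_i-V_j)$. The derivative of the mean of $F$ under $\nu^t/m_t$ is the covariance of $F$ with $V_i-V_j$. By Lemma~\ref{lem:local},
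\[
\kappa(\bar F_i-\bar F_j)^2\lesssim\Lambda\cE\Big(\int_0^1\sqrt{\phi''}\,dt\Big)^2 .
\]
Since $\kappa/R\le m_t\le1$, we have $|\phi|\lesssim1$. Hence $\int_0^1t(1-t)\phi''\,dt=\phi(0)+\phi(1)-2\int_0^1\phi\,dt\lesssim1$. By \eqref{eq:hardy}, the law $\nu^t/m_t$ has second moment $\lesssim1$, so its Poincar\'e inequality gives $\phi''\lesssim R^4$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^1\sqrt{\phi''}\,dt\Big)^2\le\int_0^1\big(t(1-t)+R^{-4}\big)\phi''\,dt\int_0^1\frac{dt}{t(1-t)+R^{-4}}\lesssim1 .
\]

\emph{Step 3: summation.}
Steps 1 and 2 verify the hypothesis of Lemma~\ref{lem:network} with $A\lesssim\Lambda\cE/h$. Together with Lemma~\ref{lem:local} at $t=0$, this gives
\[
\Var_\pi F=\sum_i\int|F-\bar F_i|^2d\nu_i+\inf_y\sum_iw_i(\bar F_i-y)^2\lesssim\Lambda\cE/h .
\]
Apply Propositions~\ref{prop:reduction} and~\ref{prop:tst}.
\end{proof}

\section{Lower Bounds for Every Tuning}\label{sec:lower}

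\subsection{A Landscape with Wells on Separate Scales}

In this section constants depend only on $N$ and $n$, the ratio $R$ is large, and $L=\log R$. Let $\varphi$ be the standard normal density and define
\begin{equation}\label{eq:example}
\pi_{N,R}(\theta)\propto\varphi_0(\theta)+\sum_{k=0}^N\omega_k\varphi\big(\omega_k(\theta-k)\big),\qquad\omega_k=\Omega\Gamma^{2k},\qquad\Omega\Gamma^{2N}=R .
\end{equation}
On $\R$ we take $\varphi_0=\varphi$. On $\R/(N+2)\mathbb Z$ we take $\varphi_0=1$ and periodize the Gaussians. The constant $\Omega=\Omega(N)$ is fixed below.

On $\R$, Assumption~\ref{ass:mix} holds with $Q=O(L)$. On the circle, $|U'|\le CL/(R^{-1}+\operatorname{dist}(\theta,\{0,\dots,N\}))$, because $(z+z^2)\min\{1,CRe^{-z^2/2}\}\le CL$ for $z\ge0$. Thus Remark~\ref{rem:examples}(b) applies.

We have $h\ge c$ on the circle because the density is bounded below. On $\R$, the density at $t$ is at least $c\varphi(t)$, while the mass beyond $t$, on the side away from the origin, is at most $C\varphi(t)$. Hence $\int|F-F(0)|\,d\pi\le C\int|F'|\,d\pi$, and again $h\ge c$.

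Fix $k$ and write $\omega=\omega_k$. Let $I=\{|\theta-k|\le\sqrt{2\log\omega}/\omega\}$, and let $2I$ be its concentric double. For large $\Omega$ we have $2I\subset[k-\frac14,k+\frac14]$. There the sum of all terms of \eqref{eq:example} other than the $k$th is bounded below, and is bounded together with two derivatives, uniformly in $\Omega$. The $k$th term equals $\varphi(0)$ on $\partial I$. We can therefore fix a constant $u$, and then $\Omega$, so that
\begin{equation}\label{eq:well}
\begin{gathered}
U\ge u\ \text{ on }\partial I,\qquad U\le u-3\ \text{ on }\{|\theta-k|\le2/\omega\}\subset I,\\
u-U\le CL,\qquad|U'|\le C\omega L,\qquad|U''|\le C\omega^2L\qquad\text{on }2I .
\end{gathered}
\end{equation}

\subsection{An Almost Conserved Energy}

\begin{lemma}[Slow and fast velocities]\label{lem:split}
Let $\sB+\sB^\top\ge0$, $|c|=1$ and $\Gamma'>1$. Suppose that $\sB$ has no eigenvalue with modulus in $(\omega/\Gamma',\omega\Gamma')$. Then there are a $\sB^\top$-invariant subspace $\mathcal V$, with orthogonal projection $P$, and vectors $y\in\R^n$, $q\in\mathcal V$ such that
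\[
c-\sB^\top y=Pc+q,\qquad\|P\sB P\|\le\frac{2n\omega}{\Gamma'},\qquad|q|\le\frac{4n}{\Gamma'},\qquad y\cdot\sB y=y\cdot c\le|y|\le\frac{2n}{\omega\Gamma'} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

\begin{proposition}[A well without a matching friction]\label{prop:trap}
Let $\sqrt\Gamma\le\Gamma'\le\Gamma$, and suppose that $\sB$ has no eigenvalue with modulus in $(\omega_k/\Gamma',\omega_k\Gamma')$. Then the diffusion \eqref{eq:general} with target $\pi_{N,R}$ has $\trel\ge\Gamma'/L^C$. If it starts from $\mu$ conditioned on $\mathcal O=\{|\theta-k|\le1/\omega_k,\ |v|\le1\}$, its mean exit time from $\{|\theta-k|<1/2\}$ is also at least $\Gamma'/L^C$.
\end{proposition}

\begin{proof}
\emph{Step 1: the test function.}
With the notation of Lemma~\ref{lem:split}, put
\[
\tilde\theta=\theta+y\cdot v,\qquad w=Pv,\qquad\widetilde H=U(\tilde\theta)+\tfrac12|w|^2-u,\qquad f=\chi(\widetilde H)\,1_I(\tilde\theta).
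\]
Here $\chi:\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. By \eqref{eq:well}, $f$ is smooth and equals one on $\mathcal O$, and $|w|^2\le CL$ on its support. Both $\mathcal O$ and $\{f=0\}$ have measure bounded below, so $\Var_\mu f$ is bounded below.

\emph{Step 2: the generator.}
We have $\cL\tilde\theta=(c+q)\cdot w-(y\cdot c)U'(\theta)$. Invariance of $\mathcal V$ gives $w\cdot\sB v=w\cdot\sB w$. Therefore
\begin{align*}
\cL\widetilde H={}&(c\cdot w)\big(U'(\tilde\theta)-U'(\theta)\big)+(q\cdot w)U'(\tilde\theta)\\
&+(y\cdot c)\big(U''(\tilde\theta)-U'(\tilde\theta)U'(\theta)\big)-w\cdot\sB w+\tr(P\sB P).
\end{align*}
For $\tilde\theta\in I$ we have $\cL f=\chi'\,\cL\widetilde H+\chi''\,\nabla_v\widetilde H\cdot\sB\nabla_v\widetilde H$, and
\[
0\le\nabla_v\widetilde H\cdot\sB\nabla_v\widetilde H\le2(y\cdot c)U'(\tilde\theta)^2+2w\cdot\sB w .
\]

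Let $\mathcal G=\{|v|^2\le\Gamma'\}$. On $\mathcal G\cap\operatorname{supp}f$ we have $\theta\in2I$ and $|U(\tilde\theta)-U(\theta)|\le1$. By \eqref{eq:well} and Lemma~\ref{lem:split},
\[
|\cL f|\le CL^2(1+|v|)\,\omega/\Gamma'\qquad\text{on }\mathcal G .
\]
Where $\cL f\ne0$ we have $\widetilde H\ge-2$, so $e^{-U(\theta)-|w|^2/2}\le C$ at such points of $\mathcal G$. Integrate over $\theta\in2I$, over $|w|^2\le CL$, and over the Gaussian variable $v-w$. The result is $\int_{\mathcal G}|\cL f|\,d\mu\le L^C/\Gamma'$.

Off $\mathcal G$, the bound $|U'(\theta)|\le CR^2(1+|\theta|)$ gives $|\cL f|\le R^C(1+|v|)$. This region contributes at most $R^Ce^{-\Gamma'/4}$. Hence $\|\cL f\|_{L^1(\mu)}\le L^C/\Gamma'$.

\emph{Step 3: conclusion.}
It\^o's formula and stationarity give $\langle f,f-P_tf\rangle\le t\|\cL f\|_{L^1(\mu)}$. The first assertion follows from \eqref{eq:test}.

Let $\tau$ be the first zero of $f(Z_t)$. Optional stopping gives $\mathbb P_\mu(Z_0\in\mathcal O,\ \tau\le t)\le tL^C/\Gamma'$. Before $\tau$ we have $\tilde\theta\in I$, so $\theta\notin2I$ forces $v\notin\mathcal G$. An exit before $\tau\wedge t$ thus requires $\int_0^t|v_s|1_{\mathcal G^c}(v_s)\,ds\ge1/4$, which has probability at most $Cte^{-\Gamma'/4}$. For $t=\Gamma'/L^{C'}$ with $C'$ large, both probabilities are below $\mu(\mathcal O)/4$. The mean exit time is then at least $t/2$.
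\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $N=n$. The $n+1$ intervals $(\omega_k/\Gamma,\omega_k\Gamma)$ are disjoint, and $\sB$ has only $n$ eigenvalues. Proposition~\ref{prop:trap} therefore applies to some $k$, with $\Gamma'=\Gamma=(R/\Omega)^{1/(2n)}$.

(ii) Take $N=1$ and put $z_*=\omega_0\Gamma=\omega_1/\Gamma$. The chain of \cite{Dang} has $\sB=\gamma\sB_0$ for a fixed invertible matrix $\sB_0$, so its eigenvalues have moduli in $[\gamma/C,C\gamma]$. Apply Proposition~\ref{prop:trap} with $\Gamma'=\Gamma/C$, taking $k=0$ if $\gamma\ge z_*$ and $k=1$ otherwise.

For \eqref{eq:third}, the eigenvalues of $\sB$ are the roots of $z^2-\xi z+g^2$. If both moduli are at least $z_*$, or both are at most $z_*$, Proposition~\ref{prop:trap} applies with $\Gamma'=\Gamma$. Otherwise the roots are real with $0<z_1<z_*<z_2$, and
\[
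g^2/\xi=z_1z_2/(z_1+z_2)\le z_*=R/\Gamma .
\]
In this case use the well $k=1$ and $f=\chi(U(\theta)+p^2/2-u)1_I(\theta)$. As above, $\Var_\mu f$ is bounded below and $\|\partial_pf\|^2\le L^C/R$. Put $\Phi=r\,\partial_pf$. Then $\cL f=g\Phi$ and $(\cL+\cL^*)\Phi=-2\xi\Phi$.

We use the forward--backward martingale decomposition of Lyons and Zheng. Apply It\^o's formula to $\Phi$ along the stationary process and along its time reversal, whose generator is $\cL^*$, and add the results. This writes $2\xi\int_0^t\Phi(Z_s)\,ds$ as a sum of two martingale increments, each with second moment $2\xi t\|\partial_pf\|^2$. Since $f(Z_t)-f(Z_0)=g\int_0^t\Phi(Z_s)\,ds$, we obtain
\[
\E_\mu|f(Z_t)-f(Z_0)|^2\le2t\,(g^2/\xi)\|\partial_pf\|^2\le tL^C/\Gamma .
\]
Now \eqref{eq:test} proves (ii).

For a torus of higher dimension, add coordinates on which $U$ does not depend. The first coordinate evolves autonomously, so $\trel$ does not decrease. The bound $h\ge c$ persists, with $c$ depending on $d$, by applying the one-dimensional inequality in each coordinate in turn.
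\end{proof}

\section{Conclusion}

On the landscapes of Assumptions~\ref{ass:grid} and~\ref{ass:mix}, a Langevin diffusion of order $n+1$ can reach the transition-state bound up to the factor $R^{1/(2n)}$ and a polynomial in $nQ$. For fixed $n$, no constant tuning improves this exponent in the worst case. Logarithmic order removes the power of $R$, and the diffusion that achieves this does not use the positions or depths of the wells.

Three restrictions remain. The polynomial loss means that our bounds do not recover Eyring--Kramers prefactors. Mixtures of strongly anisotropic components with unrelated axes fall outside both assumptions unless $Q$ is large. Finally, we have not analyzed a discretization, so we make no claim about the number of gradient evaluations.

\appendix

\section{From the Variance Bound to Exponential Decay}\label{app:resolvent}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
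\emph{Step 1: $\cC$ is a core.}
The Hamiltonian $H=U+|v|^2/2$ has compact sublevel sets and $\cL H$ is bounded above, so the process does not explode. Its generator in $L^2(\mu)$ extends $\cL|_{\cC}$. Suppose that a real $g\in L^2(\mu)$ is orthogonal to $(1-\cL)\cC$. Then $(1+\cA+\cS)g=0$ in distributions, and $g$ is smooth by H\"ormander's theorem. Let $\chi_M=\chi_0(H/M)$, where $\chi_0\in C_c^\infty(\R)$ equals one near zero. We have $\cA\chi_M=0$ and $|\nabla_v\chi_M|^2\le C/M$. Testing the equation against $\chi_M^2g$ gives
\[
\|\chi_Mg\|^2+\cD(\chi_Mg)=\sum_{j,k}\gamma_j\|gD_{jk}\chi_M\|^2\longrightarrow0\qquad(M\to\infty).
\]
Thus $g=0$, and $\cC$ is a core.

\emph{Step 2: frequency zero.}
Since $\gamma_j\ge1$, the Gaussian Poincar\'e inequality gives $\|f-\Pi f\|^2\le\cD(f)$. For real $f\in\cC$ of mean zero, the hypothesis then yields $\|f\|^2\le2A\|f\|\|\cL f\|+A\|\cL f\|^2$. Hence $\|f\|\le3A\|\cL f\|$. This extends to complex $f$.

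\emph{Step 3: all frequencies.}
Let $f\in\cC$ have mean zero and norm one, let $\lambda\in\R$, and put $\delta=\|(\cL-i\lambda)f\|$. Then $\cD(f)\le\delta$. Suppose $\delta\le1/4$, and define $\Theta f(\theta,v)=f(\theta,-v)$. We have
\[
\langle f,\Theta f\rangle\ge1-2\|f-\Pi f\|^2\ge1/2 .
\]
The operator $\Theta\cL$ is symmetric, so $\langle\cL f,\Theta f\rangle$ is real. The imaginary part of $\langle(\cL-i\lambda)f,\Theta f\rangle$ therefore gives $|\lambda|\le2\delta$. Thus $\|\cL f\|\le3\delta$, and Step 2 gives $\delta\ge1/(9A)$. The last bound also holds when $\delta>1/4$.

Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem~1.3]{Wei} implies the following. If $\cL$ generates a contraction semigroup on a Hilbert space and $\|(\cL-i\lambda)f\|\ge\Psi\|f\|$ for all real $\lambda$ and all $f$ in its domain, then $\|e^{t\cL}\|\le5e^{-\Psi t}$. Apply this on the mean-zero functions with $\Psi=1/(9A)$. It gives $\trel\le9(1+\log5)A\le24A$.
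\end{proof}

\section{Splitting the Friction Matrix}\label{app:matrix}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $M$ be a real matrix of size at most $n$, with symmetric part $M_s\ge0$, antisymmetric part $M_a$ and spectral radius $\varrho$. In the Frobenius norm, $\|M_s\|_F\le\tr M\le n\varrho$ and $\|M_a\|_F^2=\|M_s\|_F^2-\tr M^2\le2n^2\varrho^2$. Hence $\|M\|\le2n\varrho$.

Let $\mathcal V$ be the real spectral subspace of $\sB^\top$ for the eigenvalues of modulus at most $\omega/\Gamma'$. The preceding bound gives $\|P\sB P\|\le2n\omega/\Gamma'$. The compression $M$ of $\sB^\top$ to $\mathcal V^\perp$ has the remaining eigenvalues, and its inverse has nonnegative symmetric part. Thus $\|M^{-1}\|\le2n/(\omega\Gamma')$.

Put $y=M^{-1}(c-Pc)\in\mathcal V^\perp$ and $q=-P\sB^\top y$. Then $c-\sB^\top y=Pc+q$ and $y\cdot\sB y=y\cdot c$. For a unit vector $x\in\mathcal V$ we have $x\cdot\sB y=(\sB^\top x)\cdot y=0$. The Cauchy--Schwarz inequality for $\sB+\sB^\top$ now gives
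\[
|x\cdot q|=|x\cdot(\sB+\sB^\top)y|\le2(x\cdot\sB x)^{1/2}(y\cdot\sB y)^{1/2}\le4n/\Gamma' .\qedhere
\]
\end{proof}

\end{document}
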